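# Lowband signals on random regular graphs: an almost linear uncertainty principle and the exact exponent of $L_1$ error correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study lowband signals on a uniformly random $d$-regular graph with $N$ nodes. The degree $d\ge3$ is fixed, and the cutoff is fixed inside the limiting spectrum, so the band contains a constant fraction of all frequencies. In this regime, earlier bounds on the support size do not grow with $N$. We prove that, for every $\varepsilon>0$ and with probability tending to one, every non-null lowband signal has more than $N^{1-\varepsilon}$ non-zero values. We then show that the number of adversarial errors that $L_1$ minimization always corrects is $N^{\alpha+o(1)}$. The exponent $\alpha\in(0,1)$ is an explicit ratio of arithmetic-geometric means. For $d=10$ and a band containing 10% of the frequencies, $\alpha\approx0.61$.**

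***Index Terms*—graph signal processing, uncertainty principle, lowband graph signals, random regular graphs, $L_1$ minimization**

## I. Introduction

Uncertainty principles govern how much corruption a class of signals can tolerate. If no non-null signal of a subspace has a small support, then sparse errors are identifiable. If none has half of its $L_1$ norm on a small set, then a linear program removes them. For bandlimited functions, this goes back to Logan [1] and to Donoho and Stark [2].

The usual tool is coherence [2], [3]. If $\mathbf x\ne0$ is a combination of $k$ orthonormal vectors of $\mathbb R^N$ whose entries are at most $\mu$ in modulus, then

$$\|\mathbf x\|_0\ge \frac1{k\mu^2}. \tag{1}$$

The right side never exceeds $N/k$, so it is bounded when $k$ is proportional to $N$. For $L_1$ recovery on a cycle this limitation is real, because a Fejér kernel of linear bandwidth has most of its mass on a bounded number of nodes.

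Uncertainty principles on graphs have been formulated through spreads [4], energy concentration [5], sparsity [6] and Poincaré inequalities [7], [8]. Our starting point is the work of Mazarguil, Oudre and Vayatis [9]. They show that on a connected graph, a non-null signal that vanishes somewhere and has frequencies at most $\lambda<2$ satisfies

$$\|\mathbf x\|_0\ge\frac12\left(\frac{\pi}{\cos^{-1}(1-\lambda/2)}-1\right). \tag{2}$$

They deduce a uniqueness criterion for splitting a signal into a sparse part and a lowband part. They compute this splitting by $L_1$ minimization, without a guarantee of success, and they propose refining (2) under stronger assumptions. Like (1), the bound (2) certifies only a bounded number of errors at a fixed cutoff. This leaves open whether the lowband signals of a sparse graph can resist many more.

Two other lines of work are related. On regular graphs with few short cycles, individual eigenvectors are delocalized [10], [11]. On random regular graphs their entries are almost as small as possible [12], [13], which yields uncertainty bounds [14], but even optimal coherence leaves (1) bounded. Separately, $L_1$ decoding corrects many errors in dense random subspaces [15] and in kernels of sparse expanding matrices [16], [17]. A frequency band is presented in neither form.

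The main contribution of this paper is to determine the exponents of both quantities on random regular graphs of fixed degree, for every fixed cutoff inside the limiting spectrum. The smallest support has size $N^{1-o(1)}$ (Theorem 1). The number of errors corrected by $L_1$ minimization is $N^{\alpha+o(1)}$, with an explicit $\alpha<1$ (Theorem 2).

## II. Uncertainty principle on random regular graphs

### A. Notation and Background

Fix $d\ge3$, and put $q=d-1$ and $h=\frac12\log q$. Let $\mathcal G$ be a uniformly random simple $d$-regular graph on a set $V$ of $N$ nodes. Its adjacency matrix is $\mathbf A$ and its Laplacian is $d\mathbf I-\mathbf A$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$ with $dN$ even, all other parameters being fixed.

The space $\mathrm{PW}_{\mathcal G}(\lambda)$ is spanned by the Laplacian eigenvectors with eigenvalue at most $\lambda$. We write $\mathbf x_S$ for the restriction of $\mathbf x$ to $S$, extended by zero, and

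$$\sigma_s(\mathbf x)=\min_{|S|\le s}\|\mathbf x_{S^c}\|_2 .$$

The *bulk* is the interval $(-2\sqrt q,2\sqrt q)$. We set

$$z(\theta)=2\sqrt q\cos\theta,\qquad \mathcal E_t=\{z(\theta):|\operatorname{Im}\theta|\le t\}.$$

The sets $\mathcal E_t$ are filled ellipses around the bulk. The ellipse $\mathcal E_h$ has major axis $[-d,d]$ and is the $L_1$ spectrum of the $d$-regular tree [18].

We use two classical facts. By Friedman's theorem [19], for every $\delta>0$, w.h.p. all eigenvalues of $\mathbf A$ except the simple eigenvalue $d$ have modulus at most $2\sqrt q+\delta$. By the Kesten–McKay law [20], for a cutoff

$$\lambda=d-z(\theta_0),\qquad 0<\theta_0<\pi, \tag{3}$$

the ratio $\dim \mathrm{PW}_{\mathcal G}(\lambda)/N$ converges in probability to the *rate*

$$\frac2\pi\int_0^{\theta_0}\frac{dq\sin^2\theta}{d^2-4q\cos^2\theta}\,\mathrm d\theta . \tag{4}$$

Every rate in $(0,1)$ is obtained in this way.

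A signal *has gap $I$* if it is orthogonal to all eigenvectors of $\mathbf A$ with eigenvalue in the open interval $I$. Every signal of $\mathrm{PW}_{\mathcal G}(\lambda)$ has gap $(-2\sqrt q,d-\lambda)$.

### B. Demotivating example: lowband signals with concentrated energy

Take $\lambda$ as in (3) and $p(z)=((z+d)/(2d-\lambda))^n$. Then $|p|\le1$ at the eigenvalues of $\mathbf A$ outside the band. By (4), $p\ge e^{cn}$ at a positive fraction of the eigenvalues.

Let $\mathbf x$ be the projection of $p(\mathbf A)\delta_o$ on $\mathrm{PW}_{\mathcal G}(\lambda)$, where $\delta_o$ is the indicator of a node $o$. Averaging over $o$ gives a node for which $\|\mathbf x\|_2\ge c\,e^{cn}$. Outside the ball of radius $n$ around $o$, the norm of $\mathbf x$ is at most $1$. Hence for every $s$ there is a non-null lowband signal with

$$\sigma_s(\mathbf x)\le Cs^{-c}\|\mathbf x\|_2. \tag{5}$$

A bound on the support must therefore detect polynomially small tails. Large girth is not enough either: the construction in [11] gives regular graphs of logarithmic girth with bulk eigenvectors supported on a polynomially small fraction of the nodes.

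### C. Uncertainty principle

***Theorem** 1 (Almost linear uncertainty principle):* Let $I$ be a non-empty open subinterval of the bulk. There is a constant $D=D(d,I)$ such that, for every $\varepsilon>0$, w.h.p. every signal $\mathbf x$ with gap $I$ satisfies

$$\sigma_{N^{1-\varepsilon}}(\mathbf x)\ge N^{-D}\|\mathbf x\|_2 . \tag{6}$$

In particular, for fixed $\lambda<d+2\sqrt q$, w.h.p. every non-null $\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda)$ satisfies $\|\mathbf x\|_0>N^{1-\varepsilon}$.

*Sketch of proof:* We first show that a wave leaving a small set produces almost no echo, once the set has been slightly enlarged. This holds for all small sets simultaneously. Thus, for a sparse $\mathbf x$, the vector $(\mathbf A-z)^{-1}\mathbf x$ is almost outgoing when $\operatorname{Im}z>0$ and almost incoming when $\operatorname{Im}z<0$. Analytic continuation through the gap forces it to be both, so it is almost sparse. A left inverse of $\mathbf A-z$ on sparse vectors and a contour integral then show that $\mathbf x$ is small. The complete proof is in Appendices A to C.

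By (5), the factor $N^{-D}$ cannot be replaced by $N^{-o(1)}$. Theorem 1 also says that any $N^{1-\varepsilon}$ missing values of a lowband signal can be interpolated, with at most polynomial amplification of noise.

## III. Exact exponent for sparse-lowband signal decomposition

### A. Uniqueness of the decomposition

Suppose that we observe $\tilde{\mathbf x}=\mathbf x+\mathbf e$, where $\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda)$ and $\mathbf e$ is sparse. In the terminology of [9], this is a sparse-lowband decomposition (SLD) of $\tilde{\mathbf x}$. It is *optimal* if $\|\mathbf e\|_0$ is as small as possible.

***Corollary** 1:* Fix $\lambda<d+2\sqrt q$ and $\varepsilon>0$. W.h.p., every SLD with $\|\mathbf e\|_0\le\frac12N^{1-\varepsilon}$ is the unique optimal SLD of its sum.

*Proof:* A different SLD that is at least as sparse would give, by subtraction, a non-null lowband signal with at most $N^{1-\varepsilon}$ non-zero values. ∎

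### B. Recovery by linear programming

The convex relaxation of the SLD problem is

$$\hat{\mathbf x}\in\operatorname*{argmin}_{\mathbf w\in\mathrm{PW}_{\mathcal G}(\lambda)}\|\tilde{\mathbf x}-\mathbf w\|_1 . \tag{7}$$

***Definition** 1 ($L_1$ radius):* The radius $s^*(\lambda)$ is the largest integer $s$ such that $\mathbf x$ is the unique solution of (7) for every real $\mathbf x\in\mathrm{PW}_{\mathcal G}(\lambda)$ and every real $\mathbf e$ with $\|\mathbf e\|_0\le s$.

Let $\kappa\in(0,1)$ be the elliptic modulus with nome $q^{-1/2}$. Equivalently, its quarter periods satisfy $K'/K=h/\pi$. Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ be the Jacobi functions of modulus $\kappa$, and let $\operatorname{AGM}$ denote the arithmetic-geometric mean. Define

$$\alpha=\frac{\operatorname{AGM}(\operatorname{dn}u_0,\ \kappa\operatorname{cn}u_0)}{\operatorname{AGM}(1,\kappa)},\qquad u_0=\frac{K\theta_0}{\pi}. \tag{8}$$

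***Theorem** 2 (Exponent of the $L_1$ radius):* Fix $\lambda$ as in (3) and $\varepsilon>0$. There is $c>0$ such that w.h.p. the following statements hold.

1. For every $\mathbf w\in\mathrm{PW}_{\mathcal G}(\lambda)$ and every $S$ with $|S|\le N^{\alpha-\varepsilon}$, we have $\|\mathbf w_S\|_1\le N^{-c}\|\mathbf w\|_1$.
2. There are a real non-null $\mathbf w\in\mathrm{PW}_{\mathcal G}(\lambda)$ and a set $S$ with $|S|\le N^{\alpha+\varepsilon}$ such that $\|\mathbf w_{S^c}\|_1\le N^{-c}\|\mathbf w\|_1$.

Consequently, $\log s^*(\lambda)/\log N\to\alpha$ in probability.

*Sketch of proof:* Let $J=[-2\sqrt q,d-\lambda]$. The tools of Theorem 1 represent a lowband signal of unit $L_1$ norm by a holomorphic function. This function is bounded on compact subsets of the interior of $\mathcal E_h$, and has size at most $N^{-1/2+o(1)}$ inside $J$. Its size elsewhere is controlled by the harmonic measure of $J$ in $\mathcal E_h\setminus J$. The smallest boundary derivative of this measure, in the variable $\theta$, is $\alpha/h$. Conversely, powers of a conformal map give a filter that attains the bound. The complete proof is in Appendix D.

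Recovery below the threshold is stable. For an arbitrary $\mathbf e$ and $\mathbf w=\hat{\mathbf x}-\mathbf x$, minimality in (7) gives

$$\|\mathbf e\|_1\ge\|\mathbf e-\mathbf w\|_1\ge\|\mathbf e_S\|_1-\|\mathbf w_S\|_1+\|\mathbf w_{S^c}\|_1-\|\mathbf e_{S^c}\|_1 .$$

Statement 1 therefore implies

$$\|\hat{\mathbf x}-\mathbf x\|_1\le(2+o(1))\min_{|S|\le N^{\alpha-\varepsilon}}\|\mathbf e_{S^c}\|_1. \tag{9}$$

For $\mathbf w$ and $S$ as in statement 2, take $\mathbf x=0$ and $\mathbf e=\mathbf w_S$. Then $\mathbf w$ is a strictly better candidate than $0$ in (7). Together with (9), this derives the last assertion of the theorem from statements 1 and 2.

## IV. Comparisons and illustrations

### A. Comparison with earlier bounds

At a fixed cutoff (3), the bounds (1) and (2) stay bounded as $N\to\infty$, and so do coherence-based guarantees for (7). They have the advantage of applying to general graphs and to every $N$. On random regular graphs, Theorems 1 and 2 replace these constants by powers of $N$ with optimal exponents.

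The two theorems also separate the SLD problem from its relaxation. Between $N^{\alpha+\varepsilon}$ and $N^{1-\varepsilon}$ errors, the true decomposition is the unique optimal one, yet (7) can miss it.

### B. Values of the exponent

By (8), $\alpha$ decreases continuously from $1$ to $0$ as $\theta_0$ goes from $0$ to $\pi$. The table gives rounded evaluations of (4) and (8). These are limiting values, not simulations.

| $d$ | $\lambda$ | rate | $\alpha$ |
|---|---|---|---|
| 3 | 0.235 | 1% | 0.67 |
| 3 | 0.626 | 10% | 0.15 |
| 10 | 4.32 | 1% | 0.90 |
| 10 | 5.65 | 10% | 0.61 |
| 101 | 101 | 50% | 0.61 |

As $d\to\infty$ we have $\kappa\to0$. Since $\operatorname{AGM}(1,x)\sim\pi/(2\log(4/x))$ as $x\to0$, it follows that $\alpha\to1$ for fixed $\theta_0$. Thus any rate below one is compatible with $L_1$ correction of $N^{1-\varepsilon}$ errors, provided that the degree is a large enough constant.

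## V. Conclusion

On a random regular graph of fixed degree, a band containing a fixed proper fraction of the frequencies has minimum support $N^{1-o(1)}$ and $L_1$ radius $N^{\alpha+o(1)}$. The results are asymptotic, and we have not estimated the graph sizes at which they take effect. We leave three questions open: whether the minimum support is linear in $N$, whether an efficient decoder reaches $N^{1-o(1)}$ errors, and whether explicit graphs achieve the same exponents.

## Appendix A: Structure of small sets

In the appendices, $N$ is large and $0<\varepsilon<1/2$. Positive constants $C,c$ may depend on $d$ and on the fixed parameters of a statement, but never on $N$, the graph, the sets or the signal. The notation $\tilde O(X)$ means at most $(\log N)^CX$. For vectors it refers to the 2-norm.

We use the configuration model, in which $d$ half-edges per node are paired uniformly at random. The result is simple with probability bounded below, and is then distributed as $\mathcal G$ [21].

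The first lemma is a standard first-moment estimate; compare [22], [23].

***Lemma** 1:* There is $C_0=C_0(d,\varepsilon)$ such that w.h.p. every set $U$ with $|U|\le N^{1-\varepsilon}$ spans at most $(1+C_0/\log N)|U|$ edges.

*Proof:* Put $u=|U|$ and $j=\lfloor C_0u/\log N\rfloor+1\le u$. Choose the set, then $2(u+j)$ of its half-edges, then their pairing. The probability that some set of size $u$ spans $u+j$ edges is at most

$$(eN/u)^u\,2^{du}\,(4u/N)^{u+j}\le(4e2^d)^uN^{-\varepsilon j/2}\le N^{-\varepsilon/4}\big(4e2^de^{-\varepsilon C_0/4}\big)^u .$$

For large $C_0$, the sum over $u\ge1$ tends to zero. ∎

**Closed sets.** Let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. Consider the non-backtracking walks of lengths $1,\dots,r+1$ that start in $S$ and leave $S$ at their first step. We call $S$ *$r$-closed* if these walks end at distinct nodes of $S^c$. The nodes of $\partial S$ are then the roots of disjoint complete $q$-ary trees of depth $r$.

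***Lemma** 2:* There is $c_0=c_0(d,\varepsilon)\in(0,\varepsilon/4]$ such that, with $r=\lfloor c_0\log_qN\rfloor$, w.h.p. every $S$ with $|S|\le N^{1-\varepsilon}$ lies in an $r$-closed set of size at most $(8r+9)|S|$.

*Proof:* Apply Lemma 1 with $\varepsilon/2$, and choose $c_0$ so that $(2r+2)C_0/\log N\le1/2$. If the current set is not $r$-closed, then one of the walks returns to it, or two of them have the same endpoint. Add the nodes of this walk, stopped at its first return, or of these two walks.

This adds at most $2r+2$ nodes. After contracting the current set to a point, the edges of the added walks form a connected multigraph that is not a tree. So the number of spanned edges minus the number of nodes increases by at least one.

After $j\le4|S|+1$ additions, Lemma 1 gives

$$j-|S|\le\frac{C_0}{\log N}\big(|S|+(2r+2)j\big)\le|S|+j/2 .$$

The process thus stops after at most $4|S|$ additions. ∎

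**A left inverse.** Define polynomials $U_n$ by $U_n(z(\theta))=\sin((n+1)\theta)/\sin\theta$. They satisfy $|U_n|\le(n+1)e^{nt}$ on $\mathcal E_t$.

***Lemma** 3:* Fix $0<t<h$. W.h.p., for every $S$ with $|S|\le N^{1-\varepsilon}$, there is a matrix function $\mathbf Q(z)$, holomorphic near $\mathcal E_t$, with the following properties:

- $\mathbf Q(z)(\mathbf A-z)\mathbf y=\mathbf y$ for every $\mathbf y$ supported in $S$;
- $\|\mathbf Q(z)\|_{1\to1}\le C$ on $\mathcal E_t$;
- $\|\mathbf Q(z)\|_{2\to2}=\tilde O(1)$ on the bulk.

*Proof:* Let $\mathcal H$ be the graph induced on $S\cup\partial S$. Apply Lemma 1 with $\varepsilon/2$ and put $\ell=\lfloor\log N/(10C_0)\rfloor$.

*Step 1: peeling.* We use the known fact that very sparse graphs contain long paths of nodes of degree two (see [22]). Precisely, every non-empty induced subgraph of $\mathcal H$ contains one of the following *pieces*:

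- a node of degree at most one;
- a component that is a cycle;
- an induced path of $2\ell+3$ nodes of degree two.

Indeed, suppose that it has $u$ nodes, $u+j$ edges, and no piece of the first two kinds. At most $2j$ nodes have degree at least three. They cut the edges into at most $3j$ paths whose inner nodes have degree two. One of these has at least $u/(3j)\ge\log N/(3C_0)$ edges.

Remove pieces successively until nothing is left. Call a step between two pieces *outward* if it goes to the piece removed earlier, and *inward* otherwise. A single-node piece has at most one inward edge, a cycle has none, and a path has one at each end.

From any node, at most two steps in $\mathcal H$ are not outward. Each $u\in S$ has degree $d\ge3$ in $\mathcal H$, so we can fix an outward step $(u,u^*)$.

*Step 2: walks.* A non-backtracking walk in $\mathcal H$ is *admissible* if it starts with some $(u,u^*)$ and has length at most $\ell+1$.

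Such a walk makes no inward step. At the first one, it would leave a piece that it had entered by an outward step. This requires backtracking or crossing an entire path piece, which is too long.

The reversed walk therefore makes no outward step, and it ends with an inward step. In each piece that it leaves, it goes straight to the only inward edge within distance $\ell$. Hence an admissible walk is determined by its length and its endpoint.

For $1\le n\le\ell+1$ and $u\in S$, let $(\mathbf B_n\mathbf y)(u)$ be $q^{-n/2}$ times the sum of $\mathbf y$ over the endpoints of the admissible walks of length $n$ from $u$. Put $\mathbf B_n\mathbf y=0$ outside $S$. Column sums, row sums and interpolation give

$$\|\mathbf B_n\|_{1\to1}\le e^{-hn},\qquad\|\mathbf B_n\|_{\infty\to\infty}\le e^{hn},\qquad\|\mathbf B_n\|_{2\to2}\le1. \tag{10}$$

*Step 3: inversion.* Let $\mathbf y$ be supported in $S$, and put $\mathbf B_0\mathbf y=\mathbf y/q$. All neighbors of $S$ belong to $\mathcal H$. Separating the extensions of a walk from the backtracking step therefore gives

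$$\mathbf B_n\mathbf A\mathbf y=\sqrt q\,(\mathbf B_{n+1}+\mathbf B_{n-1})\mathbf y\qquad(1\le n\le\ell).$$

Define

$$\mathbf Q_0=\sqrt q\sum_{n=1}^{\ell}U_{n-1}(z)\mathbf B_n,\qquad\Delta=q\big(U_\ell(z)\mathbf B_\ell-U_{\ell-1}(z)\mathbf B_{\ell+1}\big).$$

The recurrence $zU_n=\sqrt q\,(U_{n+1}+U_{n-1})$ makes the sum telescope, and we obtain $\mathbf Q_0(\mathbf A-z)\mathbf y=(\mathbf I-\Delta)\mathbf y$.

On $\mathcal E_t$, (10) gives $\|\mathbf Q_0\|_{1\to1}\le C$ and $\|\Delta\|_{1\to1}\le N^{-c}$. So $\mathbf Q=\sum_{j\ge0}\Delta^j\mathbf Q_0$ has the first two properties. On the bulk,

$$\|\mathbf Q_0\|_{2\to2}\le C\ell^2,\qquad\|\Delta^j\|_{2\to2}\le\min\{(C\ell)^j,\ N^{1/2-cj}\}.$$

Using the first bound on $\Delta^j$ for $j\le1/c$ and the second for $j>1/c$ gives the third property. ∎

## Appendix B: Absence of echoes

Fix a compact set $Z$ in the open upper half-plane, and let $z\in Z$. Constants may depend on $Z$. It is essential that the exponents in Lemmas 4 to 6 do not.

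Let $m=m(z)$ be the root of

$$qm^2+zm+1=0 \tag{11}$$

with $|m|<q^{-1/2}$. It is the diagonal resolvent entry at the root of the infinite $q$-ary tree.

For $dn-M$ even, define a random multigraph $X(n,M)$ as follows. Order the $dn$ half-edges of $n$ nodes uniformly at random. Leave the first $M$ *free*, and pair the others consecutively. Let $v_i$ be the node of the $i$-th half-edge, and let $\mathbf A'$ be the adjacency matrix, with loops counted twice. Put

$$\Phi\mathbf b=\sum_{i\le M}b_i\delta_{v_i},\qquad\mathbf R=\Phi^T(\mathbf A'-z)^{-1}\Phi .$$

Then $\|\Phi\|\le\sqrt d$ and $\|\mathbf R\|\le C$. In any even dimension, $\mathbf P$ denotes the matrix that exchanges coordinates $2j-1$ and $2j$ for all $j$.

The next lemma is a weak form of the local laws in [12], [13]. We include a direct proof.

***Lemma** 4:* Let $\Gamma$ be the $2\times2$ block of the resolvent of $X(n,0)$ at the ends of a uniformly random oriented edge. Let $\Gamma_0=m(\mathbf I+m\mathbf P)^{-1}$. Then $\mathbb E\|\Gamma-\Gamma_0\|^2\le Cn^{-1/2}$.

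*Proof:* First consider $X(n,M)$ with $M$ of order $\sqrt n$. Since $\sum_j|R_{1j}|^2\le C$, exchangeability gives $\mathbb E|R_{12}|^2\le C/M$. Put $\delta(n,M)=(\mathbb E|R_{11}-m|^2)^{1/2}$.

Choose $\varrho$ with $\max_Zq|m|^2<\varrho<1$. Approximating the resolvent by a polynomial on $[-d,d]$ gives a constant radius with the following property: if the ball of that radius around $v_1$ is a complete $q$-ary tree, then $q|mR_{11}|\le\varrho$. The ball fails to be such a tree with probability $O(M/n)$.

Condition only on the larger event that $v_1$ carries no loop and no other free half-edge. Deleting $v_1$ then leaves a copy of $X(n-1,M+q-1)$, with matrix $\tilde{\mathbf R}$. The Schur complement formula and (11) give

$$R_{11}-m=mR_{11}\Big(\sum_{i,j}\tilde R_{ij}-qm\Big),$$

where $i,j$ range over the $q$ new free half-edges. Therefore

$$\delta(n,M)\le\varrho\,\delta(n-1,M+q-1)+Cn^{-1/4}.$$

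Iterating $C\log n$ times yields $\delta(n,M)\le Cn^{-1/4}$.

Now take $M$ even, and build $X(n,0)$, $X(n,M)$ and $X(n,M+2)$ from the same ordering. Let $\Gamma,\Gamma',\Gamma''$ be their respective resolvent blocks at $(v_{M+1},v_{M+2})$. We have just shown that $\mathbb E\|\Gamma''-m\mathbf I\|^2\le Cn^{-1/2}$.

The resolvent identity gives $\Gamma'=(\mathbf I-\Gamma'\mathbf P)\Gamma''$, and $\Gamma_0=m(\mathbf I-\mathbf P\Gamma_0)$. Hence

$$\Gamma'-\Gamma_0=(\mathbf I-\Gamma'\mathbf P)(\Gamma''-m\mathbf I)(\mathbf I-\mathbf P\Gamma_0),$$

where the outer factors are bounded.

Finally, the resolvents of $X(n,0)$ and $X(n,M)$ differ by a matrix of bounded norm and rank at most $M$. Its squared Frobenius norm is $O(M)$. Given these two graphs, the chosen edge is uniform in $X(n,M)$. So $\mathbb E\|\Gamma-\Gamma'\|^2\le CM/n$. ∎

We next use Talagrand's inequality for permutations [24, Theorem 5.1]. For a non-empty set $\mathcal B$ of orderings, let

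$$d_T(\pi,\mathcal B)=\sup_{w\ge0,\ \|w\|_2\le1}\ \min_{\pi'\in\mathcal B}\ \sum_{i:\,\pi(i)\ne\pi'(i)}w_i .$$

For a uniform ordering $\pi$, the inequality states that

$$\mathbb E\exp\big(d_T(\pi,\mathcal B)^2/16\big)\le1/\mathbb P(\mathcal B). \tag{12}$$

The first step below, which attaches a boundary to random edges, is inspired by the resampling in [12].

***Lemma** 5:* Let $dn$ and $M\ge2$ be even, and let $(M/n)^{1/4}\le\gamma\le1$. For every fixed $\mathbf b\in\mathbb C^M$ with $\|\mathbf b\|_\infty\le1$,

$$\mathbb P\big(\|\mathbf R\mathbf b-m\mathbf b\|_2>C\gamma\sqrt M\big)\le2e^{-\gamma^4M}.$$

*Proof:* Call an ordering *typical* if some $\mathbf g\in\mathbb C^n$ satisfies $\|\mathbf g\|_4^4\le C_1M$ and

$$\|(\mathbf A'-z)\mathbf g-\Phi\mathbf b\|_2+\|\Phi^T\mathbf g-m\mathbf b\|_2\le C_1\gamma\sqrt M. \tag{13}$$

Since the resolvent is bounded, (13) alone implies $\|\mathbf R\mathbf b-m\mathbf b\|_2\le CC_1\gamma\sqrt M$.

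*Step 1: for large $C_1$, at least half of the orderings are typical.* Pairing the free half-edges gives $X(n,0)$, with adjacency matrix $\mathbf A_0=\mathbf A'+\Phi\mathbf P\Phi^T$. Generate this pairing first.

Draw $M/2$ independent uniform oriented edges. Let $\hat v_1,\dots,\hat v_M$ be their ends and $\hat\Phi$ the corresponding map. Going through the draws in order, replace any edge already chosen by a uniform unused oriented edge. This produces the first $M$ positions of a uniform ordering, which we complete at random. The set $I_0$ of replaced positions satisfies $\mathbb E|I_0|\le M^2/n$.

Put $\tilde{\mathbf b}=(\mathbf I+m\mathbf P)\mathbf b$ and $\mathbf g=(\mathbf A_0-z)^{-1}\hat\Phi\tilde{\mathbf b}$. Each row of $(\mathbf A_0-z)^{-1}$ has sum $1/(d-z)$ and bounded 2-norm. Given the pairing, each $g(u)$ is thus a sum of $M/2$ independent bounded terms, whose means and second moments are $O(1/n)$. Consequently $\mathbb E|g(u)|^4\le CM/n$, and

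$$\mathbb E\|\mathbf g\|_4^4\le CM.$$

In $g(\hat v_i)$, the other sampled edges contribute $O(M/n)$ in mean square. The edge of $\hat v_i$ contributes $mb_i$ up to a mean square error $O(n^{-1/2})$, by Lemma 4 and the definition of $\Gamma_0$. So

$$\mathbb E\|\hat\Phi^T\mathbf g-m\mathbf b\|_2^2\le C\gamma^2M .$$

The expected number of coincidences $\hat v_i=\hat v_j$ between different draws is at most $M^2/n$. With the bound on $I_0$, this gives

$$\mathbb E\|(\hat\Phi-\Phi)\tilde{\mathbf b}\|_2^2\le CM^2/n\le C\gamma^4M.$$

By Markov's inequality, with probability at least $1/2$ the four quantities just estimated are at most eight times their bounds. On this event, Cauchy–Schwarz gives $\sum_{i\in I_0}|g(v_i)|^2\le C\gamma^2M$. Hence $\|\Phi^T\mathbf g-m\mathbf b\|_2\le C\gamma\sqrt M$. Then (13) follows from

$$(\mathbf A'-z)\mathbf g-\Phi\mathbf b=(\hat\Phi-\Phi)\tilde{\mathbf b}-\Phi\mathbf P(\Phi^T\mathbf g-m\mathbf b).$$

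*Step 2: concentration.* Let $\mathcal B$ be any set of orderings with probability at least $2e^{-\gamma^4M}$. By (12), some typical $\pi$ has $d_T(\pi,\mathcal B)\le4\gamma^2\sqrt M$. Let $\mathbf g$ be its vector.

Write $i'$ for the other position in the consecutive pair containing $i$, and set

$$w_i=|g(v_i)|^2+|g(v_{i'})|^2+\mathbf 1_{i\le M}.$$

Then $\|w\|_2\le C\sqrt M$. So some $\pi'\in\mathcal B$ differs from $\pi$ on positions of total weight at most $C\gamma^2M$.

Consider all the pairs of positions that contain a disagreement. Both orderings fill their union with the same set of half-edges. The sum of $|g|^2$ over the nodes of these half-edges, with multiplicity, is at most $C\gamma^2M$. At most $C\gamma^2M$ free positions change.

Passing from $\pi$ to $\pi'$ therefore changes each of $\mathbf A'\mathbf g$, $\Phi\mathbf b$ and $\Phi^T\mathbf g$ by at most $C\gamma\sqrt M$. Thus (13) holds for $\pi'$, with the same $\mathbf g$ and a larger constant that does not depend on $\mathcal B$. For large $C$, the event in the statement contains no such $\pi'$, so its probability is less than $2e^{-\gamma^4M}$. ∎

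For $X\subset V$, let $\mathbf A_X$ be the adjacency matrix of the graph induced on $X$.

***Lemma** 6:* Take $c_0$ and $r$ from Lemma 2. W.h.p., for every $r$-closed $S$ with $|S|\le N^{1-\varepsilon}$, every $z\in Z$ and every $\mathbf a$ supported in $\partial S$,

$$\big\|\big((\mathbf A_{S^c}-z)^{-1}\mathbf a\big)_{\partial S}-m\mathbf a\big\|_2\le N^{-c_0/6}|S|^{1/2}\|\mathbf a\|_\infty. \tag{14}$$

*Proof:* For a closed set, $|\partial S|$ is the number of edges leaving $S$. By Lemma 1 we may thus assume $|\partial S|\ge|S|/2>0$.

Fix $S$. In the configuration model, reveal its edges and the attached trees down to depth $r-1$, the roots having depth $0$. Discard outcomes incompatible with $S$ being $r$-closed. Let $T$ be the set of revealed nodes, including $S$. It has $M=q^r|\partial S|$ unpaired half-edges.

If $S$ is $r$-closed, all of these are paired outside $T$. Conditionally on the revealed data and on this last event, the graph on $T^c$ is $X(n,M)$ with $n\ge N/2$. Both $M$ and $dn$ are even, since one of $d,q$ is even and $dn-M$ is even.

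Fix $z$ and $\mathbf a\in\{\pm1\}^{\partial S}$. Put $b_i=(-m)^ra(v)$ when the $i$-th free half-edge is attached to the tree rooted at $v$. Then $\|\mathbf b\|_\infty\le q^{-r/2}$. Define $\psi$ on $S^c$ by

- $\psi=m(-m)^ja(v)$ at depth $j<r$ in the tree rooted at $v$;
- $\psi=(\mathbf A'-z)^{-1}\Phi\mathbf b$ on $T^c$.

By (11), the vector $(\mathbf A_{S^c}-z)\psi-\mathbf a$ vanishes except at depth $r-1$. There, each entry is a sum of $q$ entries of $\mathbf R\mathbf b-m\mathbf b$, and these groups are disjoint. Since $\psi_{\partial S}=m\mathbf a$, the left side of (14) is at most $C\|\mathbf R\mathbf b-m\mathbf b\|_2$.

Apply Lemma 5 to $q^{r/2}\mathbf b$ with $\gamma=N^{-c_0/5}$. This is allowed because $M/n\le2dN^{c_0-\varepsilon}\le\gamma^4$. We obtain the bound $C\gamma|S|^{1/2}$, except with probability at most $2\exp(-c|S|N^{c_0/5})$.

This probability allows a union bound over all sizes $s$, the at most $N^s$ sets of size $s$, the at most $2^{ds}$ sign vectors, and a $1/N$-net of $Z$. The resolvent and $m$ are Lipschitz on $Z$, so the bound extends to all $z\in Z$. It extends to all $\mathbf a$ by convexity, treating real and imaginary parts separately. ∎

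## Appendix C: Proof of Theorem 1

The logarithm of any norm of a holomorphic vector function is subharmonic. The three-circles and two-constants theorems therefore apply to such functions. We write $\mathbb D(z_0,\rho)$ for a closed disc.

If $\mathbf x$ has gap $I$, then $\mathbf y(z)=(\mathbf A-z)^{-1}\mathbf x$ extends holomorphically across $I$.

***Lemma** 7:* Let $I$ be an open subinterval of the bulk, $J'\subset I$ a compact interval, and $D>0$. W.h.p. the following holds for all $\mathbf x$ and $\xi$. Suppose that

$$\mathbf x\text{ has gap }I,\qquad\|\mathbf x\|_2\le1,\qquad\sigma_{N^{1-\varepsilon}}(\mathbf x)\le\xi,\qquad\xi\ge N^{-D}. \tag{15}$$

Then there is a set $S$ of size $\tilde O(N^{1-\varepsilon})$ such that $\|\mathbf y(z)_{S^c}\|_2\le N^\varepsilon\xi$ for all $z\in J'$.

*Proof:* We use Lemmas 2 and 6 with $\varepsilon/2$, and put $\gamma=N^{-c_0/6}\ge N^{-\varepsilon}$. Choose $\rho>0$ so that the closed $\rho$-neighborhood of $J'$ in $\mathbb R$ lies in $I$. Then $\|\mathbf y\|_2\le C_1$ on every disc $\mathbb D(z_0,\rho)$ with $z_0\in J'$, for some constant $C_1\ge1$.

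Choose a constant $\eta\in(0,\rho/60)$ so small that

$$D\,\frac{\log60}{\log(\rho/\eta)}\le\frac{c_0}{96}. \tag{16}$$

In Lemma 6, take $Z=\bigcup_{z_0\in J'}\mathbb D(z_0+2i\eta,\eta)$. This choice does not affect $c_0$.

Fix $z_0\in J'$, and a set $S_0$ of size $\lfloor N^{1-\varepsilon}\rfloor$ with $\|\mathbf x_{S_0^c}\|_2\le\xi$. Call a pair $(S,\tau)$ *good* if $S\supset S_0$ and $\|\mathbf y_{S^c}\|_2\le\tau$ on $\mathbb D(z_0,\eta)$. The pair $(S_0,C_1)$ is good.

*Claim.* Suppose that $(S,\tau)$ is good, $|S|=\tilde O(N^{1-\varepsilon})$ and $N^\varepsilon\xi\le\tau\le C_1$. Then $(S',\gamma^{1/8}\tau)$ is good for some $S'$ of size $\tilde O(|S|)$.

A bounded number of applications of the claim brings $\tau$ below $N^\varepsilon\xi$. A bounded number of discs $\mathbb D(z_0,\eta)$ cover $J'$, and the union of their sets satisfies the lemma. It remains to prove the claim.

*Step 1: enlarging the set.* Put $\tau_1=\gamma^{-1/16}\tau$. Apply the three-circles theorem with radii $\eta,60\eta,\rho$. Since $\tau\ge N^{-D}$, (16) gives $\|\mathbf y_{S^c}\|_2\le C\tau_1$ on $\mathbb D(z_0,60\eta)$.

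Let $Y(v)$ be the maximum of $|y(z)(v)|$ on $\mathbb D(z_0,30\eta)$. By subharmonicity, $Y(v)^2$ is at most three times the mean of $|y(z)(v)|^2$ on the circle of radius $60\eta$. So $\sum_{v\notin S}Y(v)^2\le C\tau_1^2$.

Add to $S$ the $|S|$ outside nodes with the largest $Y$. Then add all neighbors of the resulting set. Finally, take an $r$-closed superset $S'$ from Lemma 2.

For $v\in\partial S'$, let $a(z)(v)$ be the value of $\mathbf y(z)$ at the unique neighbor of $v$ in $S'$. That neighbor is neither in $S$ nor among the nodes added first. Hence, on $\mathbb D(z_0,30\eta)$,

$$\|\mathbf a\|_\infty\le C\tau_1|S|^{-1/2},\qquad\|\mathbf a\|_2=\tilde O(\tau_1).$$

With $X=V\setminus S'$, the equation $(\mathbf A-z)\mathbf y=\mathbf x$ gives

$$(\mathbf A_X-z)\mathbf y_X=\mathbf x_X-\mathbf a,\qquad\|\mathbf x_X\|_2\le\xi\le\gamma\tau_1. \tag{17}$$

*Step 2: crossing the gap.* The two roots $m_\pm(z)$ of (11) are holomorphic and uniformly separated on $\mathbb D(z_0,\rho)$. Label them so that $m_+=m$ above the real axis. Then $m_-(z)=\overline{m(\bar z)}$ below it. Put

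$$\mathbf f_\pm=\mathbf y_{\partial S'}+m_\pm\mathbf a,\qquad\mathbb D_\pm=\mathbb D(z_0\pm2i\eta,\eta).$$

Both functions are holomorphic and $\tilde O(\tau_1)$ on $\mathbb D(z_0,30\eta)$. By (17), Lemma 6 and complex conjugation, $\mathbf f_\pm=\tilde O(\gamma\tau_1)$ on $\mathbb D_\pm$.

Apply the three-circles theorem to $\mathbf f_-$ around $z_0-2i\eta$, with radii $\eta,5\eta,25\eta$. It gives $\mathbf f_-=\tilde O(\gamma^{1/2}\tau_1)$ on $\mathbb D_+$. The same bound then holds on $\mathbb D_+$ for

$$\mathbf a=\frac{\mathbf f_+-\mathbf f_-}{m_+-m_-},$$

and hence for $\mathbf y_X$, by (17).

Apply the three-circles theorem once more, to $\mathbf y_X$ around $z_0+2i\eta$, with the same radii. On $\mathbb D(z_0,\eta)$ we obtain

$$\|\mathbf y_X\|_2=\tilde O(\gamma^{1/4}\tau_1)=\tilde O(\gamma^{3/16}\tau)\le\gamma^{1/8}\tau .\qquad∎$$

Let $\Pi$ be the orthogonal projection on the signals of zero mean.

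***Lemma** 8:* Fix $I,J',D$ as in Lemma 7, and $0<t'<t<h$. W.h.p., whenever (15) holds, there is a vector function $\mathbf F$, holomorphic near $\mathcal E_t$, such that

$$\|\mathbf F\|_1\le C\|\mathbf x\|_1\ \text{ on }\mathcal E_t,\qquad\|\mathbf F\|_2\le N^{2\varepsilon}\xi\ \text{ on }J', \tag{18}$$

$$\Pi\mathbf x=\frac1{2\pi i}\oint_{\partial\mathcal E_{t'}}(z-\mathbf A)^{-1}\mathbf F(z)\,\mathrm dz. \tag{19}$$

*Proof:* Take $S$ from Lemma 7, and $\mathbf Q$ from Lemma 3 applied with $\varepsilon/2$. Set

$$\mathbf F(z)=\mathbf x-(\mathbf A-z)\mathbf Q(z)\mathbf x.$$

The first bound in (18) is immediate. On $J'$ we have $\mathbf Q\mathbf x=\mathbf y_S+\mathbf Q(\mathbf A-z)\mathbf y_{S^c}$, so

$$\mathbf F=(\mathbf A-z)\big(\mathbf I-\mathbf Q(\mathbf A-z)\big)\mathbf y_{S^c}.$$

This gives the second bound.

The integrand in (19) equals $(z-\mathbf A)^{-1}\mathbf x+\mathbf Q(z)\mathbf x$, and the last term is holomorphic. By Friedman's theorem, the contour surrounds every eigenvalue except $d$. ∎

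**Proof of Theorem 1.** Fix a compact interval $J'\subset I$ of positive length. Let $\omega_0>0$ be the minimum, on $\partial\mathcal E_{h/4}$, of the harmonic measure of $J'$ in $\mathcal E_{h/2}\setminus J'$. Put $D=1+1/\omega_0$.

Suppose that $\mathbf x$ has gap $I$, $\|\mathbf x\|_2=1$ and $\sigma_{N^{1-\varepsilon}}(\mathbf x)\le N^{-D}$. Apply Lemma 8 with $\xi=N^{-D}$, $t=h/2$ and $t'=h/4$. Then $\|\mathbf F\|_2\le C\sqrt N$ on $\mathcal E_{h/2}$, and $\|\mathbf F\|_2\le N^{-1/\omega_0}$ on $J'$.

The two-constants theorem gives $\|\mathbf F\|_2\le CN^{-1/2}$ on $\partial\mathcal E_{h/4}$. The resolvent is bounded on this curve by Friedman's theorem, so (19) gives $\|\Pi\mathbf x\|_2\le CN^{-1/2}$. On the other hand,

$$\|\mathbf x-\Pi\mathbf x\|_2\le N^{-1/2}\|\mathbf x\|_1\le N^{-\varepsilon/2}+N^{-D}.$$

These two bounds contradict $\|\mathbf x\|_2=1$. ∎

## Appendix D: Proof of Theorem 2

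Let $J=[-2\sqrt q,d-\lambda]$. Let $\omega$ be the continuous function on $\mathcal E_h$ that equals $1$ on $J$, equals $0$ on $\partial\mathcal E_h$, and is harmonic elsewhere. By reflection, it extends harmonically across $\partial\mathcal E_h$.

***Lemma** 9:* For real $s$, we have $-\partial_t\,\omega(z(s+it))|_{t=h}\ge\alpha/h$, with equality at $s=0$.

*Proof:* The function $\zeta(\theta)=\operatorname{sn}^2(K\theta/\pi)$ maps the rectangle with corners $0,\pi,\pi+ih,ih$ conformally onto the upper half-plane. These corners go to $0,1,\kappa^{-2},\infty$.

Put $\zeta_0=\operatorname{sn}^2u_0$ and $f=(\zeta/(\zeta-\zeta_0))^{1/2}$, using the principal branch. On the boundary, apart from $0$ and $\theta_0$, the function $f$ is purely imaginary on $(0,\theta_0)$ and positive elsewhere. Its singularity at $\theta_0$ is integrable.

Consider $H(\theta)=\operatorname{Im}\int_\pi^\theta f$. It vanishes on $[\theta_0,\pi]$. On the top side it is constant, equal to $H_0=\int_0^hf(\pi+it)\,\mathrm dt$. On the remaining parts of the boundary its normal derivative vanishes, and $z(\theta)$ maps these parts into the real axis. By even reflection and uniqueness,

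$$\omega(z(\theta))=1-H(\theta)/H_0.$$

On the top side we obtain $-\partial_t\omega=f/H_0\ge1/H_0$, with equality at $ih$. It remains to show that $h/H_0=\alpha$.

On the right side, $\mathrm dt$ is a constant multiple of $\mathrm d\zeta/\sqrt{\zeta(\zeta-1)(\kappa^{-2}-\zeta)}$. Hence $h/H_0=\mathcal I(0)/\mathcal I(\zeta_0)$, where

$$\mathcal I(a)=\int_1^{\kappa^{-2}}\frac{\mathrm d\zeta}{\sqrt{(\zeta-a)(\zeta-1)(\kappa^{-2}-\zeta)}}=\frac{\pi}{\operatorname{AGM}(\sqrt{1-a},\sqrt{\kappa^{-2}-a})}.$$

The last equality is Gauss's formula, after the substitution $\zeta=\cos^2\phi+\kappa^{-2}\sin^2\phi$. Since the AGM is homogeneous, the ratio equals (8). ∎

As in [10], [11], we use the link between Chebyshev polynomials and non-backtracking walks. The matrix $q^{n/2}U_n(\mathbf A)$ counts the non-backtracking walks of lengths $n,n-2,n-4,\dots$. Therefore

$$\|U_n(\mathbf A)\|_{1\to1}\le3e^{hn}. \tag{20}$$

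**Proof of statement 1.** We may assume $\varepsilon<\alpha$. Put $\delta=\varepsilon/4$. By Lemma 9, there is $t\in(0,h/2)$ such that $\omega>(\alpha-\delta)t/h$ on $\partial\mathcal E_{h-t}$. Define

$$\beta=\frac{(\alpha-\delta)t}{2h},\qquad\nu=\frac{(1+\delta)t}{2h},\qquad\frac1p=1-\nu .$$

Then $1<p<2$ and $(\alpha-2\delta)\nu\le\beta<\nu$.

Let $h'$ increase to $h$, and let compact intervals $J'$ increase to $I=(-2\sqrt q,d-\lambda)$. By Harnack's theorem and the maximum principle, the harmonic measures of $J'$ in $\mathcal E_{h'}\setminus J'$ increase to $\omega$, uniformly on $\partial\mathcal E_{h-t}$. Fix $h'\in(h-t,h)$ and $J'$ for which this harmonic measure is at least $2\beta$ on that curve.

Let $\mathbf w$ be lowband with $\|\mathbf w\|_1=1$. Then $\|\mathbf w\|_2\le1$ and $\sigma_s(\mathbf w)\le s^{-1/2}$. Apply Lemma 8 on $\mathcal E_{h'}$, with $\varepsilon_1=\nu\varepsilon/12$ in place of $\varepsilon$, with $D=1$ and with $\xi=N^{-(1-\varepsilon_1)/2}$. For every set $W$ of $j$ nodes, (18) gives

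$$\|\mathbf F_W\|_1\le C\ \text{ on }\mathcal E_{h'},\qquad\|\mathbf F_W\|_1\le N^{3\varepsilon_1}(j/N)^{1/2}\ \text{ on }J'.$$

By the two-constants theorem, $\|\mathbf F_W\|_1\le CN^{3\varepsilon_1}(j/N)^\beta$ on $\partial\mathcal E_{h-t}$. At each point of this curve, the $j$-th largest entry of $|\mathbf F|$ is thus at most $CN^{3\varepsilon_1-\beta}j^{\beta-1}$. Since $p(1-\beta)>1$,

$$\|\mathbf F\|_p\le CN^{3\varepsilon_1-\beta}\quad\text{on }\partial\mathcal E_{h-t}. \tag{21}$$

We next bound the resolvent on this curve. By Friedman's theorem, w.h.p. $\|U_n(\mathbf A)\Pi\|_{2\to2}\le(n+1)e^{n\delta t/2}$ for all $n$. Riesz–Thorin interpolation with (20) gives

$$\|U_n(\mathbf A)\Pi\|_{p\to p}\le C(n+1)e^{n(h(1-2\nu)+\delta t/2)}=C(n+1)e^{n(h-t-\delta t/2)}.$$

Write $z=\sqrt q\,(\chi+1/\chi)$ with $|\chi|=e^{-(h-t)}$. The expansion

$$(z-\mathbf A)^{-1}=\frac{\mathbf I-\Pi}{z-d}+q^{-1/2}\sum_{n\ge0}\chi^{n+1}U_n(\mathbf A)\Pi$$

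shows that $\|(z-\mathbf A)^{-1}\|_{p\to p}\le C$ on the curve.

Now (19), (21) and $\|\mathbf w-\Pi\mathbf w\|_p\le N^{-\nu}$ give $\|\mathbf w\|_p\le CN^{3\varepsilon_1-\beta}$. For $|S|\le N^{\alpha-\varepsilon}$, Hölder's inequality yields

$$\|\mathbf w_S\|_1\le|S|^\nu\|\mathbf w\|_p\le CN^{-\nu\varepsilon/4}.\qquad∎$$

**Proof of statement 2.** We build a concentrated vector and project it on the band. The same two-step plan is used for kernels of sparse matrices in [17].

Let $\Psi$ map the interior of $\mathcal E_h$, slit along $J$, conformally onto an annulus $\{e^{-\Lambda}<|\cdot|<1\}$, so that $|\Psi|=e^{-\Lambda\omega}$. By reflection, $\Psi$ extends holomorphically across $\partial\mathcal E_h$. Rotate it so that $\Psi(d)=1$.

Fix $\delta\in(0,1/4)$ with $(1+2\delta)(\alpha+2\delta)<\alpha+\varepsilon$. For small $t>0$, put

$$f(z)=\Psi(z)\,e^{\sqrt t\,(z-d)}.$$

At the point $z=z(s+i(h+t))$ with $|s|\le\pi$, Lemma 9 and Taylor's formula give

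$$\log|\Psi(z)|\le\Lambda\alpha t/h+Ct(|s|+t),\qquad\operatorname{Re}z-d\le Ct-cs^2,$$

with constants independent of $t$. Maximizing over $s$ gives $\log|f|\le\Lambda\alpha t/h+Ct^{3/2}$. Fix $t$ so small that $\Psi$ extends beyond $\partial\mathcal E_{h+2t}$ and

$$\log|f|\le\Lambda(\alpha+\delta)t/h\quad\text{on }\partial\mathcal E_{h+t}. \tag{22}$$

Let $n=\lceil(1/2+\delta)\log N/\Lambda\rceil$. On the level curve $\mathcal C=\{\omega=1-\delta\}$ we have $\operatorname{Re}z\le d$, so $|f|^n\le N^{-1/2-\delta/4}$. Define the filter

$$\varphi(z)=\frac1{2\pi i}\oint_{\partial\mathcal E_{h+2t}}\frac{f(z')^n}{z'-z}\,\mathrm dz'.$$

It is holomorphic inside $\mathcal E_{h+2t}$. Moving the contour to $\mathcal C$ shows that

$$\varphi=O(N^{-1/2-\delta/4})\quad\text{on a fixed neighborhood of }J, \tag{23}$$

and that $\varphi=f^n+o(1)$ at $d$ and on $\partial\mathcal E_{h+t}$.

Expand $\varphi=\sum_{j\ge0}\varphi_jU_j$. The $\varphi_j$ are the Fourier sine coefficients of $\varphi(z(\theta))\sin\theta$. By (22),

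$$|\varphi_j|\le Ce^{-j(h+t)}e^{n\Lambda(\alpha+\delta)t/h}.$$

Take any node $o$, and put $\mathbf w_0=\operatorname{Re}(\varphi(\mathbf A)\delta_o)$. The entries of $\mathbf w_0$ sum to $\operatorname{Re}\varphi(d)=1+o(1)$, so $\|\mathbf w_0\|_1\ge1-o(1)$.

Let $S$ be the ball of radius $r_0=n\Lambda(\alpha+2\delta)/h$ around $o$. Then

$$|S|\le3e^{2hr_0}\le CN^{(1+2\delta)(\alpha+2\delta)}\le N^{\alpha+\varepsilon}.$$

The vector $U_j(\mathbf A)\delta_o$ is supported in the ball of radius $j$. By (20),

$$\|(\mathbf w_0)_{S^c}\|_1\le3\sum_{j>r_0}|\varphi_j|e^{hj}\le Ce^{-n\Lambda\delta t/h}\le N^{-c}.$$

Finally, let $\mathbf w$ be the orthogonal projection of $\mathbf w_0$ on $\mathrm{PW}_{\mathcal G}(\lambda)$. By Friedman's theorem, w.h.p. all eigenvalues of $\mathbf A$ below $d-\lambda$ lie in the neighborhood in (23). Hence

$$\|\mathbf w-\mathbf w_0\|_1\le\sqrt N\,\|\mathbf w-\mathbf w_0\|_2\le CN^{-\delta/4}.$$

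The signal $\mathbf w$ and the set $S$ satisfy statement 2, after decreasing $c$ if necessary. ∎
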